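# The limiting log-likelihood of a three-state Hidden Markov Model determines the law of the observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a Hidden Markov Model is fitted to stationary ergodic data, the normalized log-likelihood converges to a deterministic function, and the Block Online EM algorithm tracks a deterministic limiting EM map. This paper asks how much of the law of the data these limits retain. On a finite alphabet, three hidden states retain everything: the restriction of either limit to any open set of parameters identifies the law among all stationary laws, as soon as it is ergodic and some letter has arbitrarily long runs. No mixing or Markov structure is required of the data. With two hidden states, exactly the direction of time is lost: two quasi-Bernoulli laws have the same limiting log-likelihood if and only if they are equal or time reversals of each other.

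## 1 Introduction

Hidden Markov Models (HMM) are often fitted to data which they did not generate. If the observations are stationary and ergodic with law $P$ and the model forgets its initial distribution, the normalized log-likelihood converges to a deterministic function $\ell_P$ of the parameter, see [3, 4]. Le Corff and Fort [11, 12] analyze their Block Online EM algorithm in this setting. They show that it is a vanishing perturbation of a recursion $\theta\mapsto \mathrm R_P(\theta)$, the *limiting EM*, which increases $\ell_P$. In the limit, the algorithm sees the data only through these functions. What do they remember about $P$?

For many parametric models they remember little. The limiting log-likelihood of a mixture depends only on the law of one observation, and that of a Markov chain of order $r$ on the law of $r+1$ consecutive observations. That of a linear Gaussian model depends only on the first two moments of the process. Since HMM of growing size approximate Markov chains of all orders, the limits for all sizes together determine $P$. One might expect any fixed size to miss most of $P$.

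In this contribution, we prove that on a finite alphabet three hidden states are enough, for every fully supported ergodic law. For binary data, this is a model with nine parameters. The number three is optimal, and we determine what is lost with two states.

We are not aware of earlier work on this question. Classical identifiability results [13, 14] assume that $P$ belongs to the model and recover it from the maximizers of $\ell_P$. They do not exclude that a law outside the model has the same function $\ell_P$, even when $P$ is i.i.d. The theory of misspecified HMM [3] also concerns the maximizers. Schnorr and Stimm [16] characterize normal sequences with finite automata, but use automata of all sizes. For periodic data the question is related to the trace equivalence of words [8, 10].

The proofs rely on three known ideas. The first is the analyticity of Lyapunov exponents of positive matrices [15], see also [7] for HMM. The second is the relation between Lyapunov exponents and eigenvalues of tridiagonal matrices [17], see also [9]. The third is that local configurations of a strongly disordered chain produce distinct peaks in its spectrum [2]. The main new step is the construction of three-state models whose tridiagonal matrix splits exactly at the runs of one prescribed length. Each block then has an isolated eigenvalue which encodes the whole word between two such runs.

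The model and the assumptions are given in Section 2 and the results in Section 3. Section 4 contains general results on the limiting log-likelihood. The proofs of the main results are postponed to Section 5.

## 2 Assumptions and Model

### 2.1 Notations

Let $\mathbb Y$ be a finite set with at least two letters, one of which is denoted by $0$. Let $\mathbf Y=\{Y_t\}_{t\in\mathbb Z}$ be the coordinate process on $\mathbb Y^{\mathbb Z}$, $\vartheta$ the shift, and $\mathcal P$ the set of stationary laws, which is weakly compact. The time reversal of $P\in\mathcal P$ is denoted by $\check P$.

For a word $u$ of length $n$, write $P(u)$ for $P(Y_{1:n}=u)$. In a word, the symbol $*$ stands for any nonzero letter. The distance between two consecutive nonzero letters is called a *gap*. The frequency of the gap $k\ge1$ is
$$\pi_k(P)\stackrel{\rm def}{=}P(*\,0^{k-1}\,*).$$

For $d\ge2$, let $\Theta_d$ be the set of pairs $\theta=(m,g)$ of stochastic matrices with positive entries, of sizes $d\times d$ and $d\times|\mathbb Y|$. It is an open convex subset of an affine space. For a distribution $\chi$ on $\{1,\dots,d\}$, the log-likelihood is
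$$\ell^{\chi}_{\theta,T}(\mathbf y)\stackrel{\rm def}{=}\log\sum_{x_{0:T}}\chi(x_0)\prod_{t=1}^T m(x_{t-1},x_t)\,g(x_t,y_t).$$
We have $\log m(x,x')+\log g(x',y)=\langle S(x,x',y),\psi(\theta)\rangle$, where $\psi(\theta)=(\log m,\log g)$ and $S$ consists of the indicator arrays of $(x,x')$ and $(x',y)$. The E-step computes the conditional expectation under the model
$$\bar S^{\chi}_T(\theta,\mathbf y)\stackrel{\rm def}{=}\frac1T\sum_{t=1}^T\mathbb E^{\chi}_\theta\left[S(X_{t-1},X_t,y_t)\mid Y_{1:T}=y_{1:T}\right].$$

### 2.2 The limiting log-likelihood and the limiting EM

By [12, Proposition 3.3 and Lemma 3.5], there exist functions $\delta_\theta$ and $\Phi_\theta$ on $\mathbb Y^{\mathbb Z}$ such that
$$\frac1T\ell^{\chi}_{\theta,T}(\mathbf y)=\frac1T\sum_{t=1}^T\delta_\theta(\vartheta^t\mathbf y)+O(T^{-1}),\qquad \bar S^{\chi}_T(\theta,\mathbf y)=\frac1T\sum_{t=1}^T\Phi_\theta(\vartheta^t\mathbf y)+O(T^{-1}),\tag{1}$$
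uniformly in $(\mathbf y,\chi)$ and locally uniformly in $\theta$. They are uniform limits of functions of finitely many coordinates, hence continuous in $\mathbf y$. For $P\in\mathcal P$, define
$$\ell_P(\theta)\stackrel{\rm def}{=}\mathbb E_P[\delta_\theta(\mathbf Y)],\qquad \bar{\mathrm S}_P(\theta)\stackrel{\rm def}{=}\mathbb E_P[\Phi_\theta(\mathbf Y)].$$
The limiting EM update $\mathrm R_P(\theta)$ is obtained by normalizing the rows of the two arrays in $\bar{\mathrm S}_P(\theta)$. The next proposition, proved in Section 4.1, allows us to state all results in terms of $\ell_P$.

**Proposition 2.1.** *Let $P,Q\in\mathcal P$ and let $\mathcal U\subset\Theta_d$ be nonempty and open. If $\ell_P-\ell_Q$ is constant on $\mathcal U$, or if $\mathrm R_P=\mathrm R_Q$ on $\mathcal U$, then $\ell_P=\ell_Q$ on $\Theta_d$.*

### 2.3 Assumptions on the observations

**H1** $P$ is ergodic, $P(0)<1$, and $P(0^k)>0$ for any $k\ge1$.

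The choice of the letter $0$ is free. H1 holds for any ergodic law with full support.

**H2** $P$ is ergodic, every letter has positive probability, and there exists $c\ge1$ such that, for any words $u,u'$,
$$c^{-1}P(u)P(u')\le P(uu')\le c\,P(u)P(u').$$

H2 is the quasi-Bernoulli property, and it implies H1. It holds for Gibbs measures of Hölder potentials on $\mathbb Y^{\mathbb Z}$ [1]. It also holds for the observations of a stationary HMM on any state space, if every letter occurs and the transition density lies in some $[\sigma_-,\sigma_+]\subset(0,\infty)$, as assumed in [11, 12]. Indeed, conditioning on $u$ then changes the density of the next state by a factor at most $\sigma_+/\sigma_-$.

## 3 Identification of the law of the observations

### 3.1 Three hidden states

**Theorem 3.1.** *Let $P,Q\in\mathcal P$ be such that $\ell_P=\ell_Q$ on $\Theta_3$.*

*(i) If $P$ is ergodic and $\pi_k(P)>0$, then for any $n\ge1$,*
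$$\sum_{u\in\mathbb Y^n}|P(u)-Q(u)|\le2(n-1)\,\pi_k(P).$$

*(ii) If $P$ satisfies H1, then $Q=P$.*

Only stationarity is assumed of $Q$. This yields a converse to the convergence of the normalized log-likelihood. A sequence $\mathbf y$ is *generic* for $P$ if every word $u$ has frequency $P(u)$ in $y_1y_2\cdots$.

**Corollary 3.2.** *Assume H1. Let $\mathcal K\subset\Theta_3$ be compact with nonempty interior.*

*(i) A sequence $\mathbf y$ is generic for $P$ if and only if $T^{-1}\ell^\chi_{\theta,T}(\mathbf y)\to\ell_P(\theta)$ for any $\theta\in\mathcal K$.*

*(ii) Let $\mathcal P_0\subset\mathcal P$ be any class containing $P$. Let $\hat P_T$ minimize over $Q\in\mathcal P_0$, up to $1/T$, the quantity*
$$\sup_{\theta\in\mathcal K}\left|T^{-1}\ell^\chi_{\theta,T}(\mathbf Y)-\ell_Q(\theta)\right|.$$
*Then $\hat P_T\to P$ weakly, $P$-a.s.*

When $P$ is i.i.d. uniform, (i) characterizes normal sequences. The estimator in (ii) is a form of indirect inference [5, 6], where one usually has to assume that the auxiliary model identifies the true one. Here a single auxiliary model serves for all classes $\mathcal P_0$.

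For observations with infinitely many values, the condition on runs can be removed by allowing all emission densities which are step functions.

**Corollary 3.3.** *Let $P,Q$ be laws of stationary processes with values in any measurable space. Assume that $P$ is ergodic and that its one-dimensional marginal has sets of arbitrarily small positive probability. If, for every finite measurable partition, the two quantized processes have the same limiting log-likelihood on $\Theta_3$, then $Q=P$.*

### 3.2 Two hidden states

**Theorem 3.4.** *Assume that $P$ and $Q$ satisfy H2. Then $\ell_P=\ell_Q$ on $\Theta_2$ if and only if $Q\in\{P,\check P\}$.*

Irreversible laws satisfying H2 exist on every alphabet, among the Markov chains of higher order. Hence three cannot be replaced by two in Theorem 3.1.

*Remark 3.5.* Theorem 3.4 fails under H1 alone. Take an irreversible law on $\{a,b\}^{\mathbb Z}$ satisfying H2, and its time reversal. Substitute $0$ for $a$ and $12$ for $b$, and let $P$ and $Q$ be the stationary versions of the resulting processes. Both satisfy H1, and $Q\ne P$. Also $Q\neq\check P$, since $Q(10)=0<\check P(10)$.

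The trace of a word in two $2\times2$ matrices is invariant under reversal of the word, because a generic pair is simultaneously conjugate to the pair of its transposes (see [8] for such identities). For products of two given positive matrices, the trace is comparable to the norm. Hence $\ell_P=\ell_Q$ on $\Theta_2$.

*Remark 3.6.* We do not know whether H1 can be removed from Theorem 3.1(ii), or whether Gaussian emissions suffice for real-valued data. The proofs use analytic continuation and give no rate in Corollary 3.2(ii).

## 4 General results on the limiting log-likelihood

### 4.1 Analytic continuation

For a family $A=\{A_y\}_{y\in\mathbb Y}$ of $d\times d$ matrices and $P\in\mathcal P$, set
$$\Lambda_P(A)\stackrel{\rm def}{=}\lim_{T\to\infty}T^{-1}\,\mathbb E_P\log\|A_{Y_1}\cdots A_{Y_T}\|.$$
We use the following case of Ruelle's theorem [15]. Let $\mathcal C\subset\mathbb R^d$ be a closed convex cone with nonempty interior which contains no line. Then $\Lambda_P$ is real analytic on the open set of families such that each $A_y$ maps $\mathcal C\setminus\{0\}$ into the interior of $\mathcal C$.

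Call $A$ *admissible* if $A_y=MN_y$, where $M$ has positive entries and each $N_y$ is nonzero with nonnegative entries. Such a family satisfies the above condition with $\mathcal C=\{x\ge0:\min_ix_i\ge\sigma\max_ix_i\}$ for $\sigma>0$ small enough. Hence $\Lambda_P$ is analytic near every admissible family.

*Proof of Proposition 2.1.* We have $\ell_P(\theta)=\Lambda_P(\{m\operatorname{diag}g(\cdot,y)\}_y)$, so $\ell_P-\ell_Q$ is analytic on $\Theta_d$. If it is constant on a nonempty open set, it is constant on $\Theta_d$. The constant is zero, since both functions equal $-\log|\mathbb Y|$ when $g$ is uniform.

Assume now that $\mathrm R_P=\mathrm R_Q$ on $\mathcal U$. The transition array of $\bar{\mathrm S}_P(\theta)$ is positive and its two marginals are equal. They are also equal to the state marginal of the emission array. This common marginal is the unique invariant distribution of the updated transition matrix. Thus $\mathrm R_P(\theta)$ determines $\bar{\mathrm S}_P(\theta)$. Fisher's identity reads
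$$T^{-1}\nabla_\theta\ell^\chi_{\theta,T}(\mathbf y)=\nabla\psi(\theta)^\top\bar S^\chi_T(\theta,\mathbf y).\tag{2}$$
With (1), it gives $\nabla\ell_P=\nabla\psi^\top\bar{\mathrm S}_P$, and similarly for $Q$. Hence $\ell_P-\ell_Q$ is locally constant on $\mathcal U$, and the first case applies. ∎

**Lemma 4.1.** *Assume that $\ell_P=\ell_Q$ on $\Theta_d$. Then $\Lambda_P=\Lambda_Q$ at any admissible family $\{MD_y\}_y$ in which the $D_y$ are diagonal.*

*Proof.* By continuity, we may assume that the $D_y$ have positive diagonals. Set $D=\sum_yD_y$. Let $\varrho$ be the Perron eigenvalue of $MD$ and $H$ the diagonal matrix formed from a right Perron vector. Then $m=\varrho^{-1}H^{-1}MDH$ and $\operatorname{diag}g(\cdot,y)=D^{-1}D_y$ define some $\theta\in\Theta_d$, with $m\operatorname{diag}g(\cdot,y)=\varrho^{-1}H^{-1}MD_yH$. Therefore $\Lambda_P(\{MD_y\}_y)=\ell_P(\theta)+\log\varrho$, and similarly for $Q$. ∎

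### 4.2 A tridiagonal representation

Fix $d\in\{2,3\}$, a $d\times d$ matrix $M$ with positive entries, weights $\omega_y\in(0,1)$ for $y\ne0$, and $\varepsilon\in(0,1/2)$. For $j\ge1$, let $C_j$ be the upper left $2\times2$ block of $M^j$ divided by $(M^j)_{1,2}$. Denote its diagonal entries by $\alpha_j,\beta_j$ and its determinant by $\Delta_j$. These sequences are bounded, since $M$ is positive. For $y\ne0$, define
$$G_z\stackrel{\rm def}{=}\begin{pmatrix}1&0\\ z&1\end{pmatrix},\qquad N_y(z)\stackrel{\rm def}{=}G_z\begin{pmatrix}1&0\\0&\varepsilon\omega_y\end{pmatrix}G_{-z}=\begin{pmatrix}1&0\\(1-\varepsilon\omega_y)z&\varepsilon\omega_y\end{pmatrix}.$$

A *string* is a sequence $w=(j_0,y_1,j_1,\dots,y_n,j_n)$ of gaps $j_i\ge1$ and letters $y_i\ne0$. Set $\varepsilon_i=\varepsilon\omega_{y_i}$ for $1\le i\le n$, and $\varepsilon_{n+1}=0$. Let $J(w)$ be the real tridiagonal matrix indexed by $\{0,\dots,n\}$ such that
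$$J_{i,i}=\frac{\alpha_{j_i}+\varepsilon_{i+1}\beta_{j_{i+1}}}{1-\varepsilon_{i+1}},\qquad J_{i-1,i}J_{i,i-1}=\frac{\varepsilon_i\Delta_{j_i}}{(1-\varepsilon_i)(1-\varepsilon_{i+1})},\qquad J_{i,i-1}=|J_{i-1,i}|.\tag{3}$$
In particular $J_{n,n}=\alpha_{j_n}$.

**Lemma 4.2.** *For any string $w$,*
$$(1,0)\,C_{j_0}N_{y_1}(z)C_{j_1}\cdots N_{y_n}(z)C_{j_n}\,(1,z)^\top=\det\big(zI+J(w)\big)\prod_{i=1}^n(1-\varepsilon_i).$$

*Proof.* Set $\kappa_i=(1-\varepsilon_{i+1})(z+J_{i,i})$. We have
$$C_j=G_{\beta_j}\begin{pmatrix}0&1\\-\Delta_j&0\end{pmatrix}G_{\alpha_j},\qquad G_{\alpha_{j_i}}N_{y_{i+1}}(z)\,G_{\beta_{j_{i+1}}}=\begin{pmatrix}1&0\\ \kappa_i&\varepsilon_{i+1}\end{pmatrix}.$$
Hence the left-hand side is the upper left entry of
$$\prod_{i=0}^n\begin{pmatrix}\kappa_i&\varepsilon_{i+1}\\-\Delta_{j_i}&0\end{pmatrix}.$$
The upper left entries $p_i$ of the partial products satisfy $p_i=\kappa_ip_{i-1}-\varepsilon_i\Delta_{j_i}p_{i-2}$, with $p_{-1}=1$ and $p_0=\kappa_0$. This is the recursion for the leading principal minors of $\operatorname{diag}(1-\varepsilon_{i+1})\,(zI+J(w))$. ∎

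If $Y_{1:T}$ contains a nonzero letter, write it as
$$Y_{1:T}=0^{j_0-1}y_1\,0^{j_1-1}\cdots y_n\,0^{j_n-1}\,y_{n+1}\,0^{r},\qquad y_i\neq0,$$
and set $J_T=J(j_0,y_1,\dots,y_n,j_n)$. Otherwise, let $J_T$ be the empty matrix. Let $\nu_{P,T}$ be $T^{-1}$ times the expectation under $P$ of the counting measure of the eigenvalues of $J_T$, with algebraic multiplicities. Its mass is at most one.

**Proposition 4.3.** *Assume that $\ell_P=\ell_Q$ on $\Theta_d$. Then, for any polynomial $f$,*
$$\nu_{P,T}(f)-\nu_{Q,T}(f)\underset{T\to+\infty}{\longrightarrow}0.\tag{4}$$

*Proof.* When $d=3$, extend $G_z$ by a diagonal entry $1$ and $N_y(z)$ by a zero row and column. Set $A_0(z)=M$ and $A_y(z)=MN_y(z)$ for $y\ne0$. Then $G_{-z}A_y(z)G_z$ is the product of $G_{-z}MG_z$ and a nonzero nonnegative diagonal matrix. For small $z>0$, the matrix $G_{-z}MG_z$ is positive, so Lemma 4.1 gives
$$\Lambda_P(A(z))=\Lambda_Q(A(z)).\tag{5}$$
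The family $A(z)$ is admissible for every $z>0$. By analyticity, (5) holds for every $z>0$.

Fix $z>0$ and let $Mh=\varrho h$ with $h$ positive. Since $M$ is positive, the norm of $A_{Y_1}(z)\cdots A_{Y_T}(z)$ is comparable to the first coordinate of $A_{Y_1}(z)\cdots A_{Y_T}(z)h$, uniformly in $T$ and $\mathbf Y$. This coordinate equals
$$\varrho^r\prod_{i=0}^n(M^{j_i})_{1,2}\times(1,0)\,C_{j_0}N_{y_1}(z)\cdots C_{j_n}N_{y_{n+1}}(z)\,(h_1,h_2)^\top,$$
where the matrices $N_y(z)$ are again $2\times2$. The vector $N_{y_{n+1}}(z)(h_1,h_2)^\top$ is comparable, coordinate by coordinate, to $(1,z)^\top$. By Lemma 4.2,
$$\log\|A_{Y_1}(z)\cdots A_{Y_T}(z)\|=\log\det(zI+J_T)+c_T(\mathbf Y)+O(1),\tag{6}$$
where $c_T$ does not depend on $z$ and the remainder is bounded uniformly in $T$ and $\mathbf Y$.

Let $b=\sup_w\|J(w)\|$, which is finite, and $a_{p,T}=T^{-1}(\mathbb E_P-\mathbb E_Q)\operatorname{tr}J_T^p$ for $p\ge0$. Then $|a_{p,T}|\le2b^p$. Consider any subsequence along which $a_{p,T}\to a_p$ for every $p$. Expanding the logarithm in (6) and using (5), we find that
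$$z\mapsto a_0\log z-\sum_{p\ge1}\frac{a_p}{p}(-z)^{-p}$$
is constant on $(b,\infty)$. Hence all $a_p$ vanish, which proves (4). ∎

The matrix $J(w)$ differs from $\operatorname{diag}(\alpha_{j_i})$ by a tridiagonal matrix whose entries are $O(\sqrt\varepsilon)$, uniformly in $w$. Gershgorin's theorem therefore gives the following lemma.

**Lemma 4.4.** *Let $k$ be such that $3\eta\stackrel{\rm def}{=}\inf_{j\ne k}|\alpha_j-\alpha_k|>0$. There exists $\varepsilon_0>0$ such that, for any $\varepsilon<\varepsilon_0$ and any string $w$, each eigenvalue of $J(w)$ is within $\eta$ of some $\alpha_j$. The number of eigenvalues within $\eta$ of $\alpha_k$ equals the number of rows $i$ with $j_i=k$. The same holds for any principal submatrix.*

## 5 Proofs

A *branch* of length $n$ is a sequence $v=((y_1,j_1),\dots,(y_n,j_n))$ of nonzero letters and gaps. It represents the word
$$[v]\stackrel{\rm def}{=}y_1\,0^{j_1-1}\cdots y_n\,0^{j_n-1}.$$

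### 5.1 Proof of Theorem 3.1

Fix $k\ge1$. We first construct a matrix $M$ for which $\Delta_j$ vanishes only at $j=k$.

**Lemma 5.1.** *There exists a $3\times3$ matrix $M$ with positive entries such that:*

*(i) $\Delta_j=0$ if and only if $j=k$;*

*(ii) $\inf_{j\ne k}\alpha_j>\alpha_k$;*

*(iii) the following numbers are nonzero and pairwise distinct:*
$$\Gamma_k\stackrel{\rm def}{=}\alpha_k+\beta_k,\qquad\Gamma_j\stackrel{\rm def}{=}\alpha_k+\beta_j-\frac{\Delta_j}{\alpha_j-\alpha_k}\quad(j\ne k).$$

*Proof.* Set
$$\Xi=\begin{pmatrix}0&3&0\\3&-4&4\\3&0&4\end{pmatrix},\qquad M=\exp\left(\frac{\log6}{5k}\,\Xi\right).$$
The matrix $\Xi$ is irreducible with nonnegative off-diagonal entries, so $M$ is positive. The characteristic polynomial of $\Xi$ is $x^3-25x$. With $t=6^{-j/k}\in(0,1)$, this gives
$$50t\,M^j=50t\,I+5(1-t^2)\,\Xi+(1-t)^2\,\Xi^2.$$
The upper left block of this matrix is
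$$\begin{pmatrix}9+32t+9t^2&3(1-t)(1+9t)\\15(1-t^2)&5+45t^2\end{pmatrix}.$$
Its determinant is $100\,t(6t-1)(3t+2)$, which proves (i). Moreover,
$$\alpha_j=\frac73+\frac{2(1-6t)^2}{3(1-t)(1+9t)}.$$
This proves (ii), since $t$ is bounded away from $1/6$ for $j\neq k$. Finally, $\beta_k=1$ and
$$\Gamma_k=\frac{10}3,\qquad\Gamma_j=\frac{4(1-t)}{1-6t}\quad(j\ne k).$$
The last expression is injective in $t$, and its values for $t\in(0,1)\setminus\{1/6\}$ lie outside $[0,4]$. This proves (iii). ∎

Use this matrix $M$ and choose the weights so that $(y,j)\mapsto\omega_y\Gamma_j$ is injective. By (iii), it suffices that the ratios $\omega_y/\omega_{y'}$, $y\ne y'$, avoid a countable set. Let $\eta$ and $\varepsilon_0$ be given by Lemma 4.4, and let $\mathbb D$ be the closed disc with center $\alpha_k$ and radius $\eta$.

An *excursion* is a branch whose last gap is $k$ and whose other gaps differ from $k$. By (3) and Lemma 5.1(i), $J(w)$ is block diagonal, and a new block starts at each row $i$ with $j_i=k$. If this gap is followed in $w$ by an excursion $v$ of length $r$, the block has size $r$ and depends only on $v$. Denote it by $J_v$.

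By Lemma 4.4, for $\varepsilon<\varepsilon_0$ the matrix $J_v$ has exactly one eigenvalue $E_v(\varepsilon)$ in $\mathbb D$. It is real, since $J_v$ is real and $\mathbb D$ is invariant under conjugation. It is a simple root of a polynomial whose coefficients are analytic in $\varepsilon$. Hence $E_v$ is analytic on $[0,\varepsilon_0)$, with $E_v(0)=\alpha_k$.

**Lemma 5.2.** *There exists $\varepsilon\in(0,\varepsilon_0)$ such that $v\mapsto E_v(\varepsilon)$ is injective on the set of excursions.*

*Proof.* There are countably many excursions, and two distinct analytic functions agree on at most a countable set. It is therefore enough to recover $v=((y_1,j_1),\dots,(y_r,j_r))$ from the function $E=E_v$ near $\varepsilon=0$.

Index the rows of $J_v-EI$ by $0,\dots,r-1$ and set $j_0=k$. Multiply row $i$ by $1-\varepsilon_{i+1}$ and eliminate from the last row upwards. The pivot in row $i$ is $\alpha_{j_i}-E+x_{i+1}$, where
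$$x_r=\varepsilon\omega_{y_r}(E+\beta_k),\qquad x_i=\varepsilon\omega_{y_i}\left(E+\beta_{j_i}-\frac{\Delta_{j_i}}{\alpha_{j_i}-E+x_{i+1}}\right),\quad1\le i<r.\tag{7}$$
For $i\ge1$ the pivot tends to $\alpha_{j_i}-\alpha_k\neq0$ as $\varepsilon\to0$. Since $E$ is an eigenvalue, the pivot in row $0$ vanishes, that is, $x_1=E-\alpha_k$. Thus $E$ determines the function $x_1$.

Suppose that $x_i$ is known. By (7), $\lim_{\varepsilon\to0}x_i/\varepsilon=\omega_{y_i}\Gamma_{j_i}$, which determines $(y_i,j_i)$. If $j_i=k$, then $i=r$ and $v$ is recovered. Otherwise $\Delta_{j_i}\ne0$, so (7) can be solved for $x_{i+1}$. The proof is concluded by induction. ∎

*Proof of Theorem 3.1.* (i) Fix $\varepsilon$ as in Lemma 5.2. For an excursion $v$, set $p_v=P(*\,0^{k-1}[v]\,*)$, and define $q_v$ similarly. By the Poincaré recurrence theorem, $\sum_vp_v=\pi_k(P)$.

Each occurrence of $*\,0^{k-1}[v]\,*$ in $Y_{1:T}$ contributes a block $J_v$ to $J_T$. Hence $\liminf_T\nu_{P,T}(\{E_v\})\ge p_v$. On the other hand, $\nu_{P,T}(\mathbb D)\to\pi_k(P)$ by Lemma 4.4. It follows that the restriction of $\nu_{P,T}$ to $\mathbb D$ converges in total variation to the measure with mass $p_v$ at $E_v$. This uses only stationarity, so the same holds for $Q$.

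By Lemma 5.1(ii), all other eigenvalues lie in the closed disc $\mathbb D'$ with diameter $[\alpha_k+2\eta,\ \sup_j\alpha_j+\eta]$, which is disjoint from $\mathbb D$. By Runge's theorem, for any integer $s\geq0$, the function $E\mapsto E^s\mathbf 1_{\mathbb D}(E)$ is a uniform limit of polynomials on $\mathbb D\cup\mathbb D'$. Proposition 4.3 then gives
$$\sum_vp_vE_v^s=\sum_vq_vE_v^s,\qquad s\ge0.$$
A finite measure on a compact real interval is determined by its moments. Since the $E_v$ are real and distinct,
$$p_v=q_v\quad\text{for every excursion }v.\tag{8}$$

Call $t$ a *cut time* if $Y_{t-k:t}$ has the form $*\,0^{k-1}*$. Let $B$ be the event that there is a cut time $\le1$, a cut time $>n$, and none in $\{2,\dots,n\}$. For $u\in\mathbb Y^n$, let $n_u(v)$ be the number of occurrences of $u$ in $[v]$. Decomposing according to the last cut time $\le1$ and the excursion which starts there, we obtain from stationarity and (8)
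$$P(Y_{1:n}=u,\,B)=\sum_vp_v\,n_u(v)=Q(Y_{1:n}=u,\,B).$$
In particular $P(B)=Q(B)$, and $\sum_u|P(u)-Q(u)|\le2P(B^c)$. Since $P$ is ergodic and $\pi_k(P)>0$, cut times are $P$-a.s. unbounded in both directions. Hence $P(B^c)\le(n-1)\pi_k(P)$.

(ii) Under H1, runs of $0$ are a.s. finite and have unbounded lengths. Thus $\pi_k(P)>0$ for infinitely many $k$. Since $\sum_k\pi_k(P)\le1$, the bound in (i) tends to zero along these $k$. ∎

### 5.2 Proofs of Corollaries 3.2 and 3.3

*Proof of Corollary 3.2.* (i) Every weak limit point $Q$ of the empirical measures of $\{\vartheta^t\mathbf y\}_{1\le t\le T}$ is stationary. By (1), $T^{-1}\ell^\chi_{\theta,T}(\mathbf y)\to\ell_Q(\theta)$ along the corresponding subsequence, for every $\theta$. If $\mathbf y$ is generic, $P$ is the only limit point. Conversely, the stated convergence gives $\ell_Q=\ell_P$ on $\mathcal K$ for every limit point $Q$. Then $Q=P$ by Proposition 2.1 and Theorem 3.1.

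(ii) By the ergodic theorem, $\mathbf Y$ is $P$-a.s. generic. By (2), the gradients of $T^{-1}\ell^\chi_{\theta,T}$ are locally uniformly bounded, so the convergence to $\ell_P$ is uniform on $\mathcal K$. Hence $\sup_{\mathcal K}|\ell_{\hat P_T}-\ell_P|\to0$. Since $\delta_\theta$ is continuous, every limit point $Q$ of $\{\hat P_T\}$ satisfies $\ell_Q=\ell_P$ on $\mathcal K$, and therefore equals $P$. ∎

*Proof of Corollary 3.3.* Fix a finite partition, $n\ge1$ and $\gamma\in(0,1)$. Inside one cell, choose a set whose marginal probability under $P$ lies in $(0,\gamma]$. Make it a new cell, labeled $0$. By ergodicity, the quantized law satisfies $0<\pi_k\le\gamma$ for some $k\ge2$. By Theorem 3.1(i), the laws of $n$ consecutive labels under $P$ and $Q$ are within $2(n-1)\gamma$ in $\ell^1$. The same then holds for the original partition. Let $\gamma\to0$ and vary $n$ and the partition. ∎

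### 5.3 Proof of Theorem 3.4

A stationary two-state Markov chain is reversible. If $\chi$ is invariant for $m$, a word and its reversal thus have the same likelihood. This proves that $\ell_P=\ell_{\check P}$ on $\Theta_2$.

For the converse, the matrix $J(w)$ no longer splits, and we study the eigenvalue attached to a very long gap. Choose $\mu>1$ and $\omega_y\in(0,1)$, $y\neq0$, algebraically independent over $\mathbb Q$. Set
$$M=\frac12\begin{pmatrix}\mu+1&\mu-1\\ \mu-1&\mu+1\end{pmatrix},\qquad\text{so that}\qquad C_j=\begin{pmatrix}\alpha_j&1\\1&\alpha_j\end{pmatrix},\quad\alpha_j=\frac{\mu^j+1}{\mu^j-1}.$$
Since $\Delta_j>0$, the matrices $J(w)$ are symmetric. The sequence $\{\alpha_j\}$ decreases strictly to $1$, so Lemma 4.4 applies to every $k$.

Fix a branch $v=((y_1,j_1),\dots,(y_n,j_n))$ and an integer $K>j_1+\dots+j_n$, and set $L=4n+4$. An *environment* is a pair $W=(v^-,v^+)$ of branches of length $L$. Let $\mathcal A$ be the set of environments such that $v^+$ starts with $v$ and the first gap of $v^-$ is $K$. Let $\check{\mathcal A}$ be its image under the exchange of the two branches.

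For $k$ larger than all gaps of $W$, consider the string
$$w(W,k)=(j_L^-,y_L^-,\dots,j_1^-,y_1^-,\ k,\ y_1^+,j_1^+,\dots,y_L^+,j_L^+).$$
The matrix $J(w(W,k))$ has a unique eigenvalue $E_W(\varepsilon)$ near $\alpha_k$. It is analytic at $\varepsilon=0$, as in Section 5.1.

**Lemma 5.3.** *Let $W\in\mathcal A$ and $W'\notin\mathcal A\cup\check{\mathcal A}$. For all large $k$, the Taylor polynomials of order $n$ of $E_W$ and $E_{W'}$ at $0$ are different.*

*Proof.* We first derive an equation for $E_W$. With $z=-E$,
$$\widetilde C_j\stackrel{\rm def}{=}G_{-z}C_jG_z=\begin{pmatrix}\alpha_j-E&1\\1-E^2&\alpha_j+E\end{pmatrix}.$$
The left-hand side in Lemma 4.2 is the upper left entry of the alternating product of the matrices $\widetilde C_j$ and $\operatorname{diag}(1,\varepsilon\omega_y)$. For a branch $a$, let $(y,j)a$ denote the branch obtained by putting $(y,j)$ in front of $a$. Define
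$$\zeta_\emptyset=0,\qquad\zeta_{(y,j)a}=\varepsilon\omega_y\,\frac{1+(\alpha_j+E)\zeta_a}{\alpha_j-E+(1-E^2)\zeta_a},\tag{9}$$
and write $\zeta_\pm=\zeta_{v^\pm}$. Let $(E,\varepsilon)$ be close to $(\alpha_k,0)$. By induction, the row vector on the left of $\widetilde C_k$ in the product is a nonzero multiple of $(1,\zeta_-)$. The column vector on its right is a nonzero multiple of $(1,(1-E^2)\zeta_+)^\top$. Hence $E=E_W(\varepsilon)$ solves $(1,\zeta_-)\,\widetilde C_k\,(1,(1-E^2)\zeta_+)^\top=0$, that is,
$$\alpha_k=E+(E^2-1)F_W(E,\varepsilon),\qquad F_W\stackrel{\rm def}{=}\frac{\zeta_-+\zeta_++2E\zeta_-\zeta_+}{1+(1-E^2)\zeta_-\zeta_+}.\tag{10}$$

The rational function $F_W$ does not depend on $k$. It is analytic near $(E,0)$ unless $E=\alpha_j$ for a gap $j$ of $W$. In particular we may take $E=1$. Then, by (9), the quantities $U_a=1+2\zeta_a$ satisfy
$$U_\emptyset=1,\qquad U_{(y,j)a}=1+\varepsilon\omega_y(\mu^jU_a-1),\qquad1+2F_W(1,\varepsilon)=U_{v^-}U_{v^+}.\tag{11}$$

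Write $W'=(a^-,a^+)$. We claim that
$$U_{v^-}U_{v^+}\not\equiv U_{a^-}U_{a^+}\pmod{\varepsilon^{n+1}}.\tag{12}$$
Suppose otherwise. By algebraic independence, the congruence holds for polynomials in the indeterminates $\varepsilon,\mu,\omega_y$. Let $(y,K)$ be the first pair of $v^-$. The coefficient of $\varepsilon$ on the left is $\omega_y(\mu^K-1)+\omega_{y_1}(\mu^{j_1}-1)$. So one branch of $W'$ also starts with $(y,K)$. After exchanging the branches if necessary, it is $a^-$.

Modulo $\mu^K$, both $U_{v^-}$ and $U_{a^-}$ equal $1-\varepsilon\omega_y$, which is invertible modulo $\varepsilon^{n+1}$. Therefore $U_{v^+}\equiv U_{a^+}$ modulo the ideal $(\mu^K,\varepsilon^{n+1})$. Since $W'\notin\mathcal A$, there is a first index $s\le n$ at which the pair $(y',j')$ of $a^+$ differs from $(y_s,j_s)$. By (11), the coefficient of $\varepsilon^s$ in $U_{v^+}-U_{a^+}$ is
$$\Big(\prod_{i<s}\omega_{y_i}\mu^{j_i}\Big)\left\{\omega_{y_s}(\mu^{j_s}-1)-\omega_{y'}(\mu^{j'}-1)\right\}.$$
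It contains, with coefficient one, the monomial $\prod_{i\le s}\omega_{y_i}\mu^{j_i}$, whose degree in $\mu$ is less than $K$. This contradiction proves (12).

By (11) and (12), $F_W-F_{W'}=\varphi(E)\varepsilon^r+O(\varepsilon^{r+1})$ for some $r\le n$ and some nonzero rational function $\varphi$. For all large $k$, $\varphi(\alpha_k)\ne0$. Subtracting the equations (10) for $W$ and $W'$ gives
$$(E_W^2-1)\,(F_W-F_{W'})(E_W,\varepsilon)=O(|E_W-E_{W'}|).$$
The left-hand side is equivalent to $(\alpha_k^2-1)\varphi(\alpha_k)\varepsilon^r$ as $\varepsilon\to0$. Hence $E_W-E_{W'}$ is not $O(\varepsilon^{n+1})$. ∎

*End of the proof of Theorem 3.4.* Assume that $\ell_P=\ell_Q$ on $\Theta_2$. The spectra are real and uniformly bounded, so (4) extends to all continuous functions $f$. With Lemma 4.4, this gives $\pi_k(P)=\pi_k(Q)$ for every $k$. Denote this positive number by $\pi_k$.

Let $P_k$ be the conditional law under $P$ of the environment of a gap $k$. Thus $\pi_kP_k(W)$ is the probability of the word formed by $*$, the reversal of $[v^-]$, $0^{k-1}$, $[v^+]$ and $*$. By H2, there exists $c_1$, depending only on $P$, such that
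$$c_1^{-1}\le\frac{P_k(W)}{\check P([v^-]*)\,P([v^+]*)}\le c_1.\tag{13}$$
The same holds for $Q$. Let $\gamma>0$. The denominator in (13) is summable over $W$, so there is a finite set $\mathcal W$ of environments such that $P_k(\mathcal W)\ge1-\gamma$ and $Q_k(\mathcal W)\ge1-\gamma$ for every $k$. Fix $k$ larger than all gaps in $\mathcal W$, and large enough for Lemma 5.3 to apply to all relevant pairs in $\mathcal W$.

We now attach eigenvalues of $J_T$ to occurrences of these environments. For $W\in\mathcal W$, index the rows of $J(w(W,k))$ by $-L,\dots,L$, and let $\xi$ be a unit eigenvector for $E_W$. For $i\ne0$, the diagonal entry in row $i$ stays away from $E_W$. The eigenvalue equation then gives $|\xi_i|=O(\sqrt\varepsilon)(|\xi_{i-1}|+|\xi_{i+1}|)$, whence $\xi_i=O(\varepsilon^{|i|/2})$.

At an occurrence of $w(W,k)$ in the string of $Y_{1:T}$, let $\tilde\xi$ be $\xi$ restricted to $|i|\le2n+1$, placed at this occurrence and extended by zero. By (3), the entries of $J_T$ and $J(w(W,k))$ agree on the window $|i|\le2n+2$. Therefore $(J_T-E_WI)\tilde\xi$ is supported in this window and has norm $O(\varepsilon^{n+1})\|\tilde\xi\|$. No environment in $\mathcal W$ contains the gap $k$, so the centers of two occurrences are more than $L=4n+4$ rows apart. Their windows are thus disjoint.

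Partition $\mathcal W$ into classes according to the Taylor polynomial $e(\varepsilon)$ of order $n$ of $E_W$. On the span of the vectors $\tilde\xi$ coming from one class, disjointness of the windows gives
$$\|(J_T-e(\varepsilon)I)x\|\le c_2\,\varepsilon^{n+1}\|x\|,$$
where $c_2$ does not depend on $T$, $\mathbf Y$ or small $\varepsilon$. Since $J_T$ is symmetric, the interval with center $e(\varepsilon)$ and radius $c_2\varepsilon^{n+1}$ contains at least as many eigenvalues as there are occurrences of the class.

Fix $\varepsilon<\varepsilon_0$ so small that these finitely many intervals are disjoint and contained in $(\alpha_k-\eta,\alpha_k+\eta)$. Let $f:\mathbb R\to[0,1]$ be continuous, equal to one on the intervals of the classes which meet $\mathcal A$, and equal to zero on the other intervals and outside $(\alpha_k-\eta,\alpha_k+\eta)$. By Lemma 5.3, the classes which meet $\mathcal A$ are contained in $\mathcal A\cup\check{\mathcal A}$. Using Lemma 4.4 for the total number of eigenvalues near $\alpha_k$, we obtain
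$$\liminf_T\nu_{P,T}(f)\ge\pi_k\,P_k(\mathcal A\cap\mathcal W),\qquad\limsup_T\nu_{Q,T}(f)\le\pi_k\left\{1-Q_k\big(\mathcal W\setminus(\mathcal A\cup\check{\mathcal A})\big)\right\}.$$
By (4),
$$P_k(\mathcal A)\le Q_k(\mathcal A)+Q_k(\check{\mathcal A})+2\gamma.$$

Summing (13) and its analogue for $Q$ shows that these three probabilities are comparable to $\pi_KP([v]*)$, $\pi_KQ([v]*)$ and $\pi_K\check Q([v]*)$ respectively. The constants depend only on $P$ and $Q$, and these quantities do not involve $k$. Let $\gamma\to0$ and divide by $\pi_K$. This yields a constant $c_3$ such that, for every branch $v$,
$$P([v]*)\le c_3\left\{Q([v]*)+\check Q([v]*)\right\}.$$

Up to a null set for the three laws, the cylinder of a word starting with a nonzero letter is a countable disjoint union of cylinders $[v]*$. Hence $P(B\cap\{Y_1\ne0\})\le c_3\{Q(B)+\check Q(B)\}$ for any $B\in\sigma(Y_t,\,t\ge1)$. Take for $B$ the set of sequences which are generic for $P$. The left-hand side is positive, so one of the ergodic laws $Q$ and $\check Q$ gives positive probability to $B$. By the ergodic theorem, this law is $P$. ∎

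## References

[1] R. Bowen. *Equilibrium States and the Ergodic Theory of Anosov Diffeomorphisms*. Lecture Notes in Math. 470, Springer, 1975.

[2] P. Dean. The vibrational properties of disordered systems: numerical studies. *Rev. Mod. Phys.*, 44:127–168, 1972.

[3] R. Douc and E. Moulines. Asymptotic properties of the maximum likelihood estimation in misspecified hidden Markov models. *Ann. Statist.*, 40(5):2697–2732, 2012.

[4] R. Douc, E. Moulines, and T. Rydén. Asymptotic properties of the maximum likelihood estimator in autoregressive models with Markov regime. *Ann. Statist.*, 32(5):2254–2304, 2004.

[5] A. R. Gallant and G. Tauchen. Which moments to match? *Econometric Theory*, 12(4):657–681, 1996.

[6] C. Gouriéroux, A. Monfort, and E. Renault. Indirect inference. *J. Appl. Econometrics*, 8:S85–S118, 1993.

[7] G. Han and B. Marcus. Analyticity of entropy rate of hidden Markov chains. *IEEE Trans. Inform. Theory*, 52(12):5251–5266, 2006.

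[8] R. D. Horowitz. Characters of free groups represented in the two-dimensional special linear group. *Comm. Pure Appl. Math.*, 25:635–649, 1972.

[9] I. Hur and C. Remling. Ergodic Jacobi matrices and conformal maps. arXiv:1108.5370, 2011.

[10] S. Lawton, L. Louder, and D. B. McReynolds. Decision problems, complexity, traces, and representations. arXiv:1312.1261, 2013.

[11] S. Le Corff and G. Fort. Online Expectation Maximization based algorithms for inference in Hidden Markov Models. arXiv:1108.3968, 2011.

[12] S. Le Corff and G. Fort. Supplement paper to "Online Expectation Maximization based algorithms for inference in Hidden Markov Models". arXiv:1108.4130, 2011.

[13] B. G. Leroux. Maximum-likelihood estimation for hidden Markov models. *Stochastic Process. Appl.*, 40:127–143, 1992.

[14] T. Petrie. Probabilistic functions of finite state Markov chains. *Ann. Math. Statist.*, 40:97–115, 1969.

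[15] D. Ruelle. Analyticity properties of the characteristic exponents of random matrix products. *Adv. Math.*, 32:68–80, 1979.

[16] C. P. Schnorr and H. Stimm. Endliche Automaten und Zufallsfolgen. *Acta Informatica*, 1:345–359, 1972.

[17] D. J. Thouless. A relation between the density of states and range of localization for one dimensional random systems. *J. Phys. C*, 5:77–81, 1972.
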